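# On Discovering Bucket Orders when Some Entities Are Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bucket order is a ranking with ties. We study how to fit one to pairwise preference data when $z$ unknown entities have arbitrary comparisons and may be discarded. Let $\mathrm{OPT}_z$ be the least cost of a bucket order on $n-z$ of the $n$ entities.

For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that discards at most $(2+\varepsilon)z$ entities and orders the rest at cost at most $(1+\varepsilon)\mathrm{OPT}_z$. Any factor below 2 on the number of discarded entities would give the same factor for Vertex Cover. If exactly $z$ entities must be discarded, we obtain cost $(1+\varepsilon)\mathrm{OPT}_z+z^2$, and lowering the exponent 2 is NP-hard. When the cost is the Kemeny distance to rankings given by experts, we obtain cost $(1+\varepsilon)\mathrm{OPT}_z$ with exactly $z$ discards, in quasi-polynomial time. The algorithms also apply to total orders.

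**Keywords:** rank aggregation, bucket order, outliers, approximation schemes.

## 1 Introduction

Preference data on a set of entities is often summarized by a *bucket order*: the entities are divided into groups, the groups are ranked, and the members of a group are tied [6]. The *bucket order problem* asks for the bucket order that best fits a given matrix of pairwise preferences [8].

Some entities may fit nowhere. A movie may be preferred to several classics and yet lose to many mediocre movies. A fossil site may contain material from several eras. One such entity can add order $n$ to the cost of every solution. A few of them can therefore dominate the objective, and an approximate solution may then say little about the other entities.

Kenkre, Khan and Pandit [12, Section 5] pointed out an algorithmic form of this danger. If the PIVOT algorithm picks an entity with unreliable comparisons, it can misplace all the others. They proposed heuristics that first cluster the entities and then order the clusters, and evaluated them experimentally.

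We ask what protection against such entities can be guaranteed. We let the algorithm discard entities, and compare it with the best solution that discards $z$ of them. The data is arbitrary, and the remaining entities may still disagree among themselves. We show that the cost can be made nearly optimal while the number of discards is at the threshold set by Vertex Cover.

## 2 Past Work and Our Results

*Some definitions.* An $(a,b)$-*approximation* discards at most $az$ entities and orders the rest at cost at most $b\cdot\mathrm{OPT}_z$. In the analysis, the entities kept by a fixed optimal solution are *inliers* and the others are *outliers*.

### 2.1 Past Work

Two extreme cases have been studied separately.

*No discards.* Gionis et al. [8] showed that the bucket order problem is NP-hard. They adapted PIVOT [2] to obtain a 9-approximation, the best published ratio for general matrices that we know of. Aledo et al. [3] review later heuristics and give an integer program. For total orders, Kenyon-Mathieu and Schudy [13] gave a polynomial-time approximation scheme (PTAS). Karpinski and Schudy [11] extended it to other "fragile" ranking problems.

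*No remaining disagreement.* For total orders on a tournament, this is the feedback vertex set problem. Lokshtanov et al. [17] gave a randomized 2-approximation, even with vertex weights. Deterministic algorithms followed [15, 22].

The closest work that permits both kinds of error is on correlation clustering. There, Devvrit, Krishnaswamy and Rajaraman [5] introduced the outlier formulation and gave an $(O(1),O(1))$-approximation. Jain and Thakur [10] study deleting candidates so that a given ranking has a small Kemeny score, and solve the case of score zero. We know of no earlier approximation scheme for ranking with outlier entities.

### 2.2 Our Results

Fix $0<\varepsilon\le1$. We prove the following.

- There is a randomized polynomial-time $(2+\varepsilon,1+\varepsilon)$-approximation (Theorem 5.2). This is our main result. The case $z=0$ is a PTAS for the bucket order problem.
- With exactly $z$ discards, cost $(1+\varepsilon)\mathrm{OPT}_z+z^2$ is attainable in randomized polynomial time (Theorem 5.1).
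- The factor 2 and the exponent 2 are best possible (Theorem 5.3).
- For the Kemeny objective, with or without ties, there is a deterministic quasi-polynomial-time $(1,1+\varepsilon)$-approximation (Theorem 6.1).

The scheme of [13] improves an order by evaluating moves against all the entities. We cannot do this, because we do not know which entities count. We instead build a tree of polynomial size that encodes exponentially many bucket orders on all the entities. With high probability, one of them is nearly optimal on almost all the inliers. A linear program then chooses the order and the discards together.

Several tools come from earlier work. Recursing on a constant number of guesses for an inlier pivot is the idea of [17]. Our dense case is the sampling argument of [4, 9], and separating dense from sparse instances follows [11, 13]. Linear programs on trees of choices, rounded from the top down, appear in [18, 7]. We also use a form of pipage rounding [1] and the small-support approximation of [16]. The main new ingredients are the splitting theorem (Theorem 4.1) and a rounding that pays the factor 2 only once over all levels of the tree.

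## 3 Problem Formulations

Let $V=\{v_1,\dots,v_n\}$ with $n\ge2$. We represent a bucket order on $I\subseteq V$ by a map $\sigma:I\to\mathbb R$. Its level sets are the buckets, and smaller values rank higher. The *relation* of $u$ to $v$ is $\sigma(u,v)=\operatorname{sign}(\sigma(u)-\sigma(v))$.

The input gives a rational cost $c(u,v,r)\in[0,1]$ for all $u\ne v$ and $r\in\{-1,0,1\}$, such that

$$c(u,v,r)=c(v,u,-r),\qquad c(u,v,r)+c(u,v,r')\ge\tfrac12\quad\text{for }r\ne r'. \tag{3.1}$$

We set $c(v,v,r)=0$. Write $c_\sigma(u,v)=c(u,v,\sigma(u,v))$ and $\deg_\sigma(v)=\sum_{u\in I}c_\sigma(v,u)$. The cost $C(\sigma)$ is the sum of $c_\sigma$ over the unordered pairs of $I$. Finally, $\mathrm{OPT}_z$ is the minimum of $C(\sigma)$ over all $I$ of size $n-z$ and all $\sigma$ on $I$.

**3.1 Bucket Order Problem.** A *pair order matrix* $M$ has entries in $[0,1]$ with $M(u,v)+M(v,u)=1$. Take $c(u,v,r)=|M(u,v)-(1-r)/2|$. Then (3.1) holds, and $2C(\sigma)$ is the $L_1$ objective of [8, 12].

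**3.2 Total Orders.** Take $c(u,v,-1)=M(v,u)$ and $c(u,v,0)=1$. Breaking ties never increases this cost. We thus obtain feedback arc set in weighted tournaments.

**3.3 Expert Costs.** Given bucket orders $\pi_1,\dots,\pi_T$ on $V$, take

$$c(u,v,r)=\frac1T\sum_{e=1}^T \mathrm{loss}(r,\pi_e(u,v)).$$

Here $\mathrm{loss}(r,r)=0$, and $\mathrm{loss}(r,r')=\mathrm{loss}(-r,-r')\in[\frac12,1]$ for $r\neq r'$. The choice $|r-r'|/2$ is the Kemeny distance with ties. Loss 1 for every disagreement, with total orders as input, gives ordinary Kemeny aggregation.

## 4 Discovering the Order of an Unknown Subset

A *split* of $U\subseteq V$ is an ordered partition of $U$ whose parts are marked *open* or *closed*. Empty parts are ignored. A closed part becomes a bucket, and an open part will be ordered later. The split *decides* the relation of every pair that does not lie inside one open part.

A *probe* is a pair $(u,\xi)\in V\times[0,1]$. The *answer* of an entity $v$ to this probe consists of:

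- the three bits $\mathbf 1[\xi<c(v,u,r)]$;
- the *favourite relation* of $v$ to $u$, which is the first minimizer of $c(v,u,r)$ in the order $r=0,-1,1$;
- a bit telling whether $u$ has a smaller index than $v$.

A split is *definable* from $s$ probes if entities with identical answers lie in the same part. There are at most $48^s$ answer vectors, so the number of definable splits is bounded in terms of $s$.

```
Algorithm 1: BuildTree(U, depth)
1  Create a choice node for U.
2  If depth = h, give it one child: the split with one closed part.
3  Otherwise draw s independent uniform probes from U × [0,1], and
   give it a child (a split node) for each definable split of U.
4  Below each split node, attach BuildTree(U', depth + 1)
   for each open part U'.
```

We call BuildTree$(V,0)$. For constant $s$ and $h=O(\log n)$, the tree has polynomial size. Let $U_\nu$ be the set at node $\nu$. For a split node $b$, let $c_b(u,v)$ be the cost of the relation it decides for $u,v$, and zero if it leaves the pair undecided.

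A *selection* starts at the root, and takes one child of each choice node reached and all children of each split node reached. It defines a bucket order on $V$. Each pair is decided at exactly one selected split node.

We analyze the tree with a potential. Fix $0<\theta\le\frac14$, and let $\sigma$ be a bucket order on a set $I$ of size $m$. An *interval* is a union of consecutive buckets. Let $\mathrm{len}(u,v)$ be the size of the smallest interval containing $u$ and $v$. Define

$$G(\sigma)=\sum_{\{u,v\}\subseteq I}c_\sigma(u,v)\sqrt{\frac{\mathrm{len}(u,v)}m},\qquad \Psi(\sigma)=(1+2\theta)C(\sigma)-\theta G(\sigma).$$

Since $0\le G\le C$, we have $(1+\theta)C\le\Psi\le(1+2\theta)C$. When $I$ is divided, the ratios $\mathrm{len}/m$ grow and the potential falls. This decrease will pay for the errors of sampling.

For $I\subseteq U$, call a split $b$ of $U$ *good for $\sigma$* if each open part $U_i$ has $|U_i\cap I|\le0.7m$, and there are bucket orders $\sigma_i$ on the sets $U_i\cap I$ such that

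$$\sum_{\{u,v\}\subseteq I}c_b(u,v)+\sum_{U_i\text{ open}}\Psi(\sigma_i)\le\Psi(\sigma). \tag{4.1}$$

We need to estimate the cost of moving one entity. A *place* is a bucket of $\sigma$ or a gap between buckets, including the gaps at both ends. Let $q_u$ be the bucket of $u$. The *span* of two places is the set of entities in the buckets between them, inclusive, and $\mathrm{len}(q,q')$ is its size. Let $\mathrm{rel}(q,u)$ be the relation to $u$ of an entity put at $q$. Define

$$\omega(q,u)=1+2\theta-1.1\,\theta\sqrt{\mathrm{len}(q,q_u)/m}\ \in[1,\tfrac32],$$

$$f_v(q)=\sum_{u\in I}\omega(q,u)\,c(v,u,\mathrm{rel}(q,u)).$$

A batch of $t$ independent uniform probes $(u_i,\xi_i)$ from $I\times[0,1]$ gives the unbiased estimate

$$\hat f_v(q)=\frac mt\sum_{i=1}^t\omega(q,u_i)\,\mathbf 1[\xi_i<c(v,u_i,\mathrm{rel}(q,u_i))].$$

It depends on $v$ only through the answers of $v$.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [19]. It states that the empirical distribution function of $t$ independent copies of a real random variable differs somewhere from the true one by more than $x$ with probability at most $2e^{-2tx^2}$.

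**Claim 4.1.** *For every $v\in I$:*

1. *The entities $u$ with $\mathrm{len}(u,v)\le\ell$ form an interval, possibly empty, of size at most $2\ell$.*
2. *$|f_v(q)-f_v(q')|\le3\,\mathrm{len}(q,q')$ for all places $q,q'$.*
3. *The error $\Delta_v=\max_q|\hat f_v(q)-f_v(q)|$ satisfies $E[\Delta_v]\le12m/\sqrt t$.*

*Proof.* For (1), the length grows as $u$ moves away from $v$. The spans from $v$ to the first and the last such $u$ cover the set.

For (2), put $\ell=\mathrm{len}(q,q')$. The entities in the span contribute at most $3\ell/2$ to the difference. Any other entity has the same relation to both places. If it is the $j$-th closest on its side of the span, its two lengths are at least $j$ and differ by at most $\ell$. Its two weights therefore differ by at most $1.1\theta\ell/(2\sqrt{jm})$. Summing over $j\le m$ and both sides gives at most $2.2\theta\ell<\ell$.

For (3), fix $r$. Apply DKW to the variable that equals $\sigma(u)$ if $\xi<c(v,u,r)$, and equals $1+\max\sigma$ otherwise. Integrating the tail bound shows that the largest error in estimating $\sum_{u\in J}c(v,u,r)$, over all intervals $J$, has expectation at most $2m\sqrt{\pi/(2t)}$.

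For any $q$, the entities with $\mathrm{rel}(q,u)=r$ form an interval on which $\omega(q,\cdot)$ is monotone. On that interval, $\omega(q,\cdot)$ is a nonnegative combination of indicators of intervals, with total coefficient at most $3/2$. Summing over the three relations gives $E[\Delta_v]\le9m\sqrt{\pi/(2t)}\le12m/\sqrt t$. ∎

**Theorem 4.1.** *There are constants $s$ and $A$, depending only on $\theta$, with the following property. Let $\sigma$ be a bucket order on $I\subseteq U$, with $|I|=m\ge1$. With probability at least $1/5$, a good split of $U$ is definable from $s$ independent uniform probes from $I\times[0,1]$. Moreover, the split can be taken in one of two forms:*

*(i) Its parts are $U_{-1},U_0,U_1$, and only $U_0$ is closed. For some $p\in I$ we have $\deg_\sigma(p)+N\le A\,C(\sigma)/m$, where $N$ counts the $v\in I$ outside $U_{\sigma(v,p)}$.*

*(ii) All its parts are closed, and $m^2\le A\,C(\sigma)$.*

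*Proof.* Write $C=C(\sigma)$ and $G=G(\sigma)$. Let $G_v$ be the contribution to $G$ of the pairs containing $v$, so $\sum_vG_v=2G$. Set

$$\eta=(\theta/21000)^2,\qquad t=\lceil(432/\eta^2)^2\rceil,\qquad A_0=137+900\eta^{-3/2}.$$

Choose $\beta\in(0,1]$ so that $400A_0^2\beta^{1/3}\le\theta/20$ and $A_0\beta^{2/3}\le1/30$. We only need to show that a split exists, so our rules for assigning answer vectors to parts may use $I$ and $\sigma$.

**Case 1: $G\le\beta m^2$.**

*The split.* Use two batches of $t$ probes, with estimates $\hat f,\hat f'$ and errors $\Delta,\Delta'$. Let the pivot $p$ be the entity of one further probe. The *side* of a place $q$ is $\mathrm{rel}(q,p)$. For $v\in U$, let $r_v$ be its favourite relation to $p$.

*Flag* $v$ if $\hat f_v(q)>\eta m$ for every place $q$ on side $r_v$. An unflagged entity goes to $U_{r_v}$. A flagged entity goes to the side of the first minimizer of $\hat f'_v$. This split is definable.

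Call $v\in I$ *moved* if it is outside $U_{\sigma(v,p)}$. For a moved $v$, let $q'_v$ minimize $f_v$ on its assigned side. For other $v\in I$, let $q'_v=q_v$. Define the regret

$$\mathrm{reg}(v)=\max\{0,f_v(q'_v)-f_v(q_v)\}.$$

Let

$$N_1=\{v\in I:r_v\ne\sigma(v,p)\},\qquad N_2=\{v\in I:\hat f_v(q_v)>\eta m\}.$$

A moved entity outside $N_1$ is flagged and belongs to $N_2$. We have $p\notin N_1$, and (3.1) gives $c_\sigma(v,p)\ge1/4$ for $v\in N_1$.

*The regret is small.* Each side contains either $q_p$ or a gap adjacent to it. Hence Claim 4.1(2) gives $\mathrm{reg}(v)\le3\,\mathrm{len}(v,p)$. Also, $\mathrm{reg}(v)\le2\Delta'_v$ if $v$ is flagged, and $\mathrm{reg}(v)\le\eta m+\Delta_v$ if it is not. Therefore

$$\mathrm{reg}(v)\le\sqrt{3\,\mathrm{len}(v,p)\,Z_v},\qquad\text{where } Z_v=\eta m+\Delta_v+2\Delta'_v.$$

The variable $Z_v$ is independent of $p$ and has mean at most $2\eta m$. By Jensen's inequality,

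$$E\sum_{v\in N_1}\mathrm{reg}(v)\le\frac1m\sum_{v,u\in I}4c_\sigma(v,u)\sqrt{6\eta m\,\mathrm{len}(v,u)}\le20\sqrt\eta\,G. \tag{4.2}$$

Let $\mathcal E$ be the event that every interval $J$ receives at most a fraction $|J|/m+\eta/9$ of the first batch. By DKW, it fails with probability at most $1/50$.

On $\mathcal E$, by Claim 4.1(1), the probes with $\mathrm{len}(v,u_i)\le\eta m/9$ contribute at most $\eta m/2$ to $\hat f_v(q_v)$. The expected contribution of the other probes is at most $4.5\,G_v/\sqrt\eta$. By Markov's inequality, $\Pr(\mathcal E\text{ and }v\in N_2)\le9\eta^{-3/2}G_v/m$. The second batch is independent of the first, so

$$E[\mathbf 1_{\mathcal E}|N_2|]\le\frac{18G}{\eta^{3/2}m},\qquad E\Big[\mathbf 1_{\mathcal E}\sum_{v\in I\setminus N_1}\mathrm{reg}(v)\Big]\le\frac{18G}{\eta^{3/2}m}\cdot\frac{24m}{\sqrt t}\le\sqrt\eta\,G. \tag{4.3}$$

With probability at least $1/3$, the pivot is *central*: at most $2m/3$ entities strictly precede it, and at most $2m/3$ strictly follow it. Apply Markov's inequality four times, each with failure probability $1/50$. With probability at least $1/3-5/50>1/5$, the pivot is central, $\mathcal E$ holds, and

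$$\sum_v\mathrm{reg}(v)\le1050\sqrt\eta\,G=\frac{\theta G}{20},\quad |N_2|\le\frac{900G}{\eta^{3/2}m},\quad G_p\le\frac{100G}m,\quad \deg_\sigma(p)\le\frac{100C}m. \tag{4.4}$$

Fix such an outcome.

*Few entities move.* By Claim 4.1(1), at least half of $N_1$ has $\mathrm{len}(v,p)>|N_1|/4$. Hence $G_p\ge|N_1|^{3/2}/(16\sqrt m)$. Put $g=G/m^2\le\beta$. Then (4.4) gives $|N_1|\le137g^{2/3}m$, and so $N\le A_0g^{2/3}m$. By the choice of $\beta$,

$$N\le m/30,\qquad 400N^2\le400A_0^2g^{1/3}G\le\theta G/20. \tag{4.5}$$

Each open part thus contains at most $2m/3+N\le0.7m$ members of $I$. Since $N\le4\deg_\sigma(p)+|N_2|$, the bound in (i) follows from (4.4).

*The potential does not increase.* Put every $v\in I$ at $q'_v$, tying entities that share a place. The resulting order agrees with the split. Let $\sigma_{-1},\sigma_1$ be its restrictions to the open parts.

Let $H$ consist of the moved entities together with all intervals of $\sigma$ in which more than a tenth of the entities are moved. A minimal subfamily of these intervals with the same union covers each entity at most twice. Therefore $|H|\le21N$.

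The left side of (4.1) is a weighted sum of the new costs of all pairs of $I$, with weights at most $3/2$. We claim that a pair $\{u,v\}$ with $u\notin H$ has weight at most $\omega(q'_v,u)$. If the pair is decided, its weight is 1. Otherwise the span of $q'_v$ and $q_u$ lies on one side, and at least nine tenths of it is unmoved. The ratio of the new length to the new set size is then at least $\frac{0.9}{0.7}\cdot\mathrm{len}(q'_v,q_u)/m$. The claim follows because $\sqrt{9/7}>1.1$.

Before the moves, the costs weighted by $\omega$ sum to $\Psi(\sigma)-\theta G/10$. Moving $v$ increases its terms with entities outside $H$ by at most $\mathrm{reg}(v)+\frac32|H|$. The pairs inside $H$ contribute at most $\frac34|H|^2$ after the moves. So the left side of (4.1) is at most

$$\Psi(\sigma)-\frac{\theta G}{10}+\sum_v\mathrm{reg}(v)+400N^2.$$

By (4.4) and (4.5), this is at most $\Psi(\sigma)$.

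**Case 2: $G>\beta m^2$.**

Now $m^2\le C/\beta$. With $\zeta=\theta\beta/3$, we have $\Psi(\sigma)\ge C+3\zeta m^2$. It suffices to find a definable split with all parts closed and cost at most $C+3\zeta m^2$ on $I$.

First coarsen $\sigma$. In each maximal run of buckets of size at most $\zeta m$, merge from left to right, ending a group as soon as its size exceeds $\zeta m$. This changes at most $\zeta m^2$ pairs and leaves at most $k=\lceil2/\zeta\rceil+1$ buckets. Call the result $\lambda:I\to\{1,\dots,k\}$.

Use $R$ probes to colour $U$. The colour of $v$ is the number of these probes whose entity has a smaller index than $v$. The expected number of monochromatic pairs in $I$ is at most $m\sum_{j=1}^m(1-j/m)^R\le m^2/(R+1)$.

Process the colours in turn, with a fresh batch of $t'$ probes for each. For every $v\in U$ of the current colour and every $j\le k$, estimate

$$F_v(j)=\sum_{u\in I}c(v,u,\operatorname{sign}(j-\lambda(u)))$$

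from the answer bits. Each estimate is unbiased, with standard deviation at most $m/(2\sqrt{t'})$. Assign $v$ to the first $j$ that minimizes the estimate. Then update $\lambda$ simultaneously on the members of $I$ of this colour. The final split is definable.

For each $v$, the increase of $F_v$ is at most the sum of its $k$ absolute estimation errors. The true change in cost exceeds the sum of these increases by at most 2 per monochromatic pair. The final cost is therefore at most $C+\zeta m^2+Y$, where $Y\ge0$ and

$$E[Y]\le\frac{km^2}{2\sqrt{t'}}+\frac{2m^2}{R+1}.$$

Choose $R$ and $t'$ so that this is at most $\zeta m^2$. Then $Y\le2\zeta m^2$ with probability at least $1/2$.

Taking $s$ and $A$ large enough for both cases completes the proof. ∎

**Theorem 4.2.** *Fix $\theta\in(0,\frac14]$ and $\delta\in(0,\frac12]$. Let $\sigma^*$ be an optimal order on $I^*=V\setminus X^*$, where $|X^*|=z$. For a suitable $h=O(\log n)$, the following holds with probability at least $1-1/n$. There are a selection and a set $D\subseteq I^*$, with $|D|\le2\delta z$, such that the pairs of $I^*$ not contained in $D$ cost at most $(1+2\theta)\mathrm{OPT}_z$ under the selection.*

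*Proof.* We select from the top down. At each choice node reached, we maintain an order $\sigma$ on $I=U\cap I^*$, starting with $\sigma^*$.

If $|I|<\delta|U|$, call the node *dilute*, select the split with one closed part, and add $I$ to $D$. Otherwise, select a good split if one is available, and pass the orders $\sigma_i$ to its children. If none is available, select the split with one open part and keep $\sigma$.

At a node that is not dilute, all $s$ probes fall in $I$ with probability at least $\delta^s$. Given this, they are independent and uniform on $I\times[0,1]$. So a good split is available with probability at least $\delta^s/5$, whatever happened above the node.

After $\lceil3\ln n\rceil$ good splits along a path, no inlier is left. By a Chernoff bound, for a suitable $h=O(\delta^{-s}\log n)$, a given entity reaches a non-dilute node of depth $h$ with probability at most $n^{-2}$. Thus, with probability at least $1-1/n$, every node reached at depth $h$ is dilute.

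Summing (4.1) bounds the cost of the inlier pairs decided outside dilute nodes by $\Psi(\sigma^*)\le(1+2\theta)\mathrm{OPT}_z$. The selected dilute nodes have disjoint sets, and each satisfies $|U\cap I^*|\le2\delta|U\cap X^*|$. Hence $|D|\le2\delta z$. ∎

## 5 Algorithms for the Bucket Order Problem with Outliers

We build the tree with $\theta=\delta=\varepsilon/8$. It remains to choose a selection $\mathcal S$ and a set $X$ to discard. The cost is quadratic in the indicator of $X$, and we will replace it by a *linear objective*

$$\Lambda(\mathcal S,X)=\sum_{b\in\mathcal S}\Big(\alpha_b+\sum_{v\in U_b\setminus X}w_b(v)\Big),$$

where $b$ ranges over the selected split nodes.

**Claim 5.1.** *Given rational coefficients and an integer $k\le n$, a linear objective can be minimized subject to $|X|=k$ in polynomial time.*

*Proof.* Each entity $v$ lies in a closed part of exactly one selected split node $b$. Its total charge is the sum of its coefficients along the path from the root to $b$, so the charge is known at $b$. For each node and each number of discards, compute the minimum of the charges of its kept entities plus the $\alpha$ terms in its subtree. In a closed part, discard the entities of largest charge. At a split node, combine the parts by the knapsack recurrence. At a choice node, take the best child. ∎

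### 5.1 Discarding Exactly $z$ Entities

**Theorem 5.1.** *For all costs satisfying (3.1) and fixed $\varepsilon$, a randomized polynomial-time algorithm discards exactly $z$ entities and, with probability at least $1-1/n$, has cost at most $(1+\varepsilon)\mathrm{OPT}_z+z^2$.*

*Proof.* If $\tau$ is the order of a selection, put $\Lambda=\sum_{v\notin X}\deg_\tau(v)-C(\tau)$. This is a linear objective. It equals the cost inside $V\setminus X$ minus the cost inside $X$, so it underestimates the true cost by between $0$ and $z^2/2$.

The selection of Theorem 4.2 has cost at most $(1+2\theta)\mathrm{OPT}_z+|D|^2/2$ on $I^*$, and $|D|\le z$. Minimizing $\Lambda$ with $|X|=z$ proves the theorem. ∎

### 5.2 Removing the Additive Error

We now charge each decided pair to one of its two entities, and pay for the pair whenever that entity is kept. This gives a linear objective that is an upper bound on the true cost. A linear program tells us which entity to charge.

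Put $z'=(1+\varepsilon/4)z$ and $L=\varepsilon^2z/32$. For a set $Q$ of split nodes, the program $\mathrm{LP}(Q)$ has variables $0\le x_{\nu,v}\le y_\nu$ for every node $\nu$ and $v\in U_\nu$. The variable $y_\nu$ stands for selecting $\nu$, and $x_{\nu,v}$ for selecting $\nu$ and discarding $v$. The constraints are:

1. $y_{\rm root}=1$ and $\sum_vx_{{\rm root},v}\le z'$.
2. At a choice node $a$, $y_a=\sum_by_b$ and $x_{a,v}=\sum_bx_{b,v}$, summing over its children.
3. For a child $a$ of a split node $b$, $y_a=y_b$ and $x_{a,v}=x_{b,v}$ for $v\in U_a$.
4. $y_b=1$ for $b\in Q$.
5. $\sum_vx_{b,v}\le Ly_b$ for every split node $b$ whose parent is not an ancestor of a node of $Q$.

The objective, which auxiliary variables make linear, is to minimize

$$\sum_b\sum_{\{u,v\}\subseteq U_b}c_b(u,v)\max\{0,\ y_b-x_{b,u}-x_{b,v}\}.$$

```
Algorithm 2: Bucket order with outliers
1  Call BuildTree(V, 0).
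2  If z < 4/ε, try every X with |X| ≤ z', find the best selection
   for each, and return the best result.
3  For each set Q of at most 40/ε² split nodes with LP(Q) feasible:
4      Solve LP(Q).
5      At each split node b, charge each decided pair to an
       entity v of the pair with the larger value x(b,v).
6      Minimize this linear objective with |X| = min(n, ⌊(2+ε)z⌋).
7  Return the solution of least true cost.
```

**Theorem 5.2.** *For all costs satisfying (3.1) and fixed $\varepsilon$, Algorithm 2 runs in polynomial time and discards at most $(2+\varepsilon)z$ entities. With probability at least $1-1/n$, its cost is at most $(1+\varepsilon)\mathrm{OPT}_z$.*

*Proof.* The running time follows from Claim 5.1, which also covers line 2 by taking $w_b=0$. Assume the conclusion of Theorem 4.2, with selection $\mathcal S^*$. The set $X'=X^*\cup D$ has size at most $z'$, and $\mathcal S^*$ costs at most

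$$B=(1+\varepsilon/4)\mathrm{OPT}_z$$

on $V\setminus X'$. This settles the case of line 2, so let $z\ge4/\varepsilon$.

*One program has value at most $B$.* Call a choice node of $\mathcal S^*$ *heavy* if its set contains more than $L$ members of $X'$. Choice nodes above a heavy node are heavy. The lowest heavy nodes have disjoint sets, so there are at most $z'/L\le40/\varepsilon^2$ of them. Let $Q$ consist of their selected children. Then $(\mathcal S^*,X')$ gives an integral solution of $\mathrm{LP}(Q)$ of value at most $B$.

Fix the optimal solution found for this $Q$. It suffices to show that the objective in line 6 has a solution of value at most $(1+\varepsilon)\mathrm{OPT}_z$. In this argument we ignore nodes with $y_\nu=0$.

*A random solution.* Select from the top down, taking the child $b$ of a choice node $a$ with probability $y_b/y_a$. Define

$$\mu_{\nu,v}=\min\{1,\,2x_{\nu,v}/y_\nu\},\qquad \bar\mu_{a,v}=\sum_{b\text{ child of }a}\frac{y_b}{y_a}\mu_{b,v}.$$

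Concavity gives $\bar\mu_{a,v}\le\mu_{a,v}$. We compensate for this decrease with factors $\varphi$. Set $\varphi_{{\rm root},v}=1$. For every child $b$ of a choice node $a$, set

$$\varphi_{b,v}=\varphi_{a,v}\cdot\frac{1-\mu_{a,v}}{1-\bar\mu_{a,v}},$$

reading $0/0$ as 1. The children of a split node inherit its factors. Thus the factors lie in $[0,1]$, never increase down a path, and agree on all children of a choice node.

If $v$ ends in a closed part of the selected node $b$, discard it fractionally, to the extent $d_v=1-\varphi_{b,v}(1-\mu_{b,v})$. Induction from the bottom of the tree gives, for $v\in U_\nu$,

$$E[\,1-d_v\mid\nu\text{ is selected}\,]=\varphi_{\nu,v}(1-\mu_{\nu,v}). \tag{5.1}$$

Let $W=\sum_vd_v$. Let $\Lambda$ be the sum over all $v$ of $(1-d_v)$ times the total charge of $v$. At the root, (5.1) gives $E[W]\le2z'$. If a pair $\{u,v\}$ is charged to $u$ at $b$, then

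$$y_b\,E[1-d_u\mid b\text{ is selected}]\le\max\{0,y_b-2x_{b,u}\}\le\max\{0,y_b-x_{b,u}-x_{b,v}\}.$$

Hence $E[\Lambda]\le B$.

*Meeting both bounds at once.* Maintain a partial selection with a *frontier* of reached but unresolved choice nodes. Each frontier node carries a distribution on its children, and nodes further down keep their original distributions. Initially the frontier is the root. Each entity belongs to at most one frontier node, and its contributions to $W$ and $\Lambda$ depend only on its own path. So $E[W]$ and $E[\Lambda]$ are affine functions of the frontier distributions.

Repeat the following two operations as long as one applies.

- If a frontier node has a point mass, select that child. Replace the node in the frontier by the children of that child, with their original distributions.
- Otherwise, if there are two frontier nodes, choose two children in the support of each. Shifting mass within these two pairs gives a plane of directions, which contains a line on which $E[W]$ is constant. Move along this line, in a direction that does not increase $E[\Lambda]$, until a probability becomes zero.

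Each operation resolves a node or shrinks a support, so the process ends. We still have $E[W]\le2z'$ and $E[\Lambda]\le B$, and at most one frontier node remains. If none remains, these bounds hold for a single selection.

Suppose a node $a$ remains. It has at least two children with $y_b>0$, so by constraints 1–4 it is not an ancestor of a node of $Q$. Constraint 5 therefore applies to its children. For $v\in U_a$, let $\varphi_v$ be the factor common to those children, and put

$$W_0=\sum_{v\notin U_a}d_v+\sum_{v\in U_a}(1-\varphi_v).$$

This number is already determined. Every completion has $W\ge W_0$, since the factors never increase. In particular $W_0\le2z'$. By (5.1), for each child $b$,

$$E[W-W_0\mid b]=\sum_{v\in U_a}\varphi_v\,\mu_{b,v}\le2L.$$

By Markov's inequality, $W-W_0\le\varepsilon z/4$ with probability at least $1-\varepsilon/4$. Since $\Lambda\ge0$, some completion satisfies both

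$$W\le2z'+\frac{\varepsilon z}4\qquad\text{and}\qquad\Lambda\le\frac B{1-\varepsilon/4}\le(1+\varepsilon)\mathrm{OPT}_z.$$

Finally, keep this selection and discard the $\lceil W\rceil$ entities of largest total charge. This does not increase $\Lambda$. As $1\le\varepsilon z/4$, we have $\lceil W\rceil\le(2+\varepsilon)z$. Further discards cannot increase $\Lambda$, so line 6 finds a solution at least this good. ∎

### 5.3 Lower Bounds

**Theorem 5.3.** *Consider the objective of Section 3.1, and fix $\gamma\in(0,1)$ and $K\ge1$.*

1. *A polynomial-time $(2-\gamma,K)$-approximation yields a polynomial-time $(2-\gamma)$-approximation for Vertex Cover.*
2. *It is NP-hard to attain cost at most $K\cdot\mathrm{OPT}_z+z^{2-\gamma}$ with at most $z$ discards.*

*Proof.* Given a graph, orient its edges arbitrarily. Set $M(u,v)=3/4$ on arcs and $M(u,v)=1/2$ on non-edges. An edge costs at least $1/4$ in every relation, and a non-edge costs nothing when tied. So the kept entities have an order of cost zero exactly when the discarded set is a vertex cover. Trying every $z$ proves (1).

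For (2), suppose we must decide whether there is a vertex cover of size $k$. Before defining $M$, replace each vertex by $t>(4k^2)^{1/\gamma}$ pairwise non-adjacent copies, and put $z=kt$. If a cover exists, then $\mathrm{OPT}_z=0$.

Suppose there is no such cover, and a solution discards a fraction $x_i$ of the copies of vertex $i$. Its cost is at least

$$\frac{t^2}4\sum_{ij\text{ an edge}}(1-x_i)(1-x_j).$$

The sum is non-increasing in each coordinate, and is concave when mass is shifted between two coordinates. Its minimum over $0\le x_i\le1$, $\sum x_i\le k$ is therefore attained at an integral point, where it is at least 1. The cost is at least $t^2/4>z^{2-\gamma}$, which distinguishes the two cases. ∎

A factor below 2 for Vertex Cover is NP-hard under the Unique Games Conjecture [14], and a recent preprint [21] proves this without the conjecture. The cost factor $1+\varepsilon$ cannot be replaced by 1 either, since the case $z=0$ is NP-hard [8].

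## 6 Rankings Collected from Experts

For the costs of Section 3.3, the factor 2 can be avoided. The reason is that each expert is transitive, so a disagreement across a pivot implies a disagreement with the pivot.

A *cover* of a split $b$ is a function $\kappa_b:U_b\to\{0,\frac1T,\dots,1\}$ with $c_b(u,v)\le\kappa_b(u)+\kappa_b(v)$ for all pairs. We use two kinds.

- For any split, take the constant function 1.
- For a split $(U_{-1},U_0,U_1)$ with only $U_0$ closed, and any $p\in U_b$, let $\kappa_b(v)$ for $v\in U_r$ be the fraction of experts with $\pi_e(v,p)\ne r$.

The second is a cover: an expert who agrees with the sides of both $u$ and $v$ also agrees with their decided relation. Write $\kappa_b(K)=\sum_{v\in K}\kappa_b(v)$ and $c_b(u,K)=\sum_{v\in K}c_b(u,v)$.

**Theorem 6.1.** *For expert costs and fixed $\varepsilon$, a deterministic algorithm discards exactly $z$ entities and has cost at most $(1+\varepsilon)\mathrm{OPT}_z$. It runs in time $n^{O(\log^6n)}\,T^{O(\log n)}$.*

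*Proof.* *The tree.* Put $\theta=\varepsilon/4$ and $h=\lceil3\ln n\rceil$. Modify Algorithm 1 to use all tuples of $s$ probes. A threshold matters only through its comparisons with at most $3n$ costs, so there are polynomially many distinct tuples. Make one copy of each split for each cover listed above. The tree has size $n^{O(\log n)}$.

Let $I^*$ be the inliers, and put $I_\nu=I^*\cap U_\nu$. A good split as in Theorem 4.1 is now available whenever $I_\nu\ne\emptyset$. Select such splits, and close a set when it has no inliers. The resulting selection $\mathcal S^*$ costs at most $(1+2\theta)\mathrm{OPT}_z$ on $I^*$.

In form (i), use the cover of the pivot $p$, which has $\kappa_b(I_b)\le2\deg_\sigma(p)+N$. Otherwise use the constant cover. In all cases $|I_b|\kappa_b(I_b)\le2A\,C(\sigma)$, where $\sigma$ is the order maintained at that node. By (4.1), the costs of the maintained orders at any one depth sum to at most $2\,\mathrm{OPT}_z$. Hence

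$$\sum_{b\in\mathcal S^*}|I_b|\,\kappa_b(I_b)\le4A(h+1)\,\mathrm{OPT}_z. \tag{6.1}$$

Below every split node, attach for each closed part a balanced binary tree whose leaves are its entities. These auxiliary nodes decide no pairs. Let $J=O(\log n)$ be the height of the whole tree, and put $\gamma=\theta/(8A(h+1)J)$.

*Close sets.* Call $K,K'\subseteq U_\nu$ *$\rho$-close at $\nu$* if $|K|=|K'|$ and, for every split node $b$ at or above $\nu$, we have $\kappa_b(K)=\kappa_b(K')$ and

$$|c_b(u,K)-c_b(u,K')|\le\rho\,\big(|K|\kappa_b(u)+\kappa_b(K)\big)\quad\text{for all }u\in U_b. \tag{6.2}$$

Closeness obeys the triangle inequality in $\rho$. It is preserved, with the same $\rho$, under unions over disjoint parts. If $K$ and $K'$ are $\rho$-close at a split node $b$, sum (6.2) over $u\in K$ and over $u\in K'$. By the symmetry of $c_b$, this gives

$$\Big|\sum_{\{u,v\}\subseteq K}c_b(u,v)-\sum_{\{u,v\}\subseteq K'}c_b(u,v)\Big|\le2\rho|K|\kappa_b(K). \tag{6.3}$$

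*The algorithm.* A *candidate* at $\nu$ is a selection of its subtree together with a kept set $K\subseteq U_\nu$. Its *value* is the cost of the pairs of $K$ decided in that subtree. Compute lists of candidates from the bottom up:

- A leaf $v$ has the candidates $\emptyset$ and $\{v\}$.
- A choice node takes the union of its children's lists.
- Any other node takes all combinations of one candidate from each of its boundedly many children.

At each node, scan the list in increasing order of value. Delete a candidate if its set is $\gamma$-close to that of a candidate already retained. At the root, return the best candidate with $|K|=n-z$.

*Correctness.* Consider a node $\nu$ of $\mathcal S^*$, auxiliary nodes included, of height $j$. We claim that its list has a candidate whose set is $j\gamma$-close to $I_\nu$, and whose value exceeds that of $(\mathcal S^*,I_\nu)$ by at most $2J\gamma\sum_b|I_b|\kappa_b(I_b)$. The sum is over the split nodes of $\mathcal S^*$ in the subtree of $\nu$.

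This is clear at a leaf. At any other node, combine the candidates that induction gives for the selected children. The resulting set is $(j-1)\gamma$-close to $I_\nu$, and (6.3) bounds the extra cost decided at $\nu$. If this candidate is deleted, a retained one is $\gamma$-close to it and has no greater value. This proves the claim. By (6.1), the output has cost at most $(1+3\theta)\mathrm{OPT}_z$.

*List sizes.* Write $c_b(u,v)=(\kappa_b(u)+\kappa_b(v))\,g_b(u,v)$ with $g_b\in[0,1]$. Then

$$c_b(u,K)=|K|\kappa_b(u)\,E_1[g_b(u,v)]+\kappa_b(K)\,E_2[g_b(u,v)].$$

Here $v\in K$ is uniform under $E_1$, and has probability proportional to $\kappa_b(v)$ under $E_2$. A term whose distribution is undefined is zero.

By Hoeffding's inequality and a union bound, each distribution can be replaced by a multiset of $O(\gamma^{-2}\log n)=O(\log^5n)$ entities, with error at most $\gamma/2$ for every $u$. Assign to $K$ a *sketch* consisting of $|K|$ and, for each split node $b$ at or above $\nu$, the number $\kappa_b(K)$ and two such multisets.

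Sets with the same sketch are $\gamma$-close, so retained candidates have distinct sketches. There are at most $h+1$ relevant split nodes, and $\kappa_b(K)$ takes at most $nT+1$ values. Each list therefore has size $n^{O(\log^6n)}T^{O(\log n)}$, which gives the running time. ∎

Theorem 6.1 depends on the objective as well as on the data. For the $L_1$ objective, Theorem 5.3(1) holds even if $M$ comes from total orders. Indeed, for a graph with $k\ge2$ edges, McGarvey's construction [20] realizes $M=\frac12+\frac1{2k}$ on the arcs and $M=\frac12$ on the non-edges, and the same proof applies.

## 7 Conclusions

Entities with arbitrary comparisons need not prevent a nearly optimal bucket order on the rest. Discarding $(2+\varepsilon)z$ entities suffices for cost $(1+\varepsilon)\mathrm{OPT}_z$, while any constant factor on the cost with $(2-\gamma)z$ discards would give a $(2-\gamma)$-approximation for Vertex Cover. For the Kemeny objective, quasi-polynomial time suffices with no extra discards.

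These results concern approximability. The exponents of our running times grow very rapidly with $1/\varepsilon$, and we make no claim of practical speed. It remains open whether Theorem 5.2 can be achieved in time $f(\varepsilon)\,n^{O(1)}$, and whether Theorem 6.1 can be achieved in polynomial time.
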